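# A Lifted Merit Function with a Local Lipschitz Error Bound for Solvable Monotone Analytic Symmetric Cone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the symmetric cone complementarity problem (SCCP) for a real analytic mapping that is monotone on the cone. The usual merit functions can vanish to an order exponential in the dimension $n$, even for quadratic mappings. We construct a continuously differentiable merit function in $n^2+3n$ variables, each zero of which yields a solution. If the problem is solvable and two parameters are large enough, this function has a zero near which it is analytic and its square root is a Lipschitz error bound. Strict complementarity, nondegeneracy, strict feasibility and uniqueness are not assumed. For polynomial mappings the parameters are explicit, and the construction has size polynomial in the dense size of the data. The Levenberg–Marquardt method converges quadratically near this zero, and a restarted version converges R-quadratically after finitely many restarts.

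**Key words:** *symmetric cone complementarity problem, merit function, error bound, degenerate solution, quadratic convergence*

**Mathematics Subject Classification:** *90C33, 65K05, 90C22*

## 1 Introduction

Let $\mathbb V$ be a Euclidean Jordan algebra of dimension $n$ and rank $r$, with unit $e$ and cone of squares $\mathcal K$. For $F:\mathbb V\to\mathbb V$, the SCCP asks for a point $x$ with
$$x\in\mathcal K,\qquad F(x)\in\mathcal K,\qquad \langle x,F(x)\rangle=0. \tag{1.1}$$
We denote its solution set by SOL and work under the following assumption.

**(A)** $F$ is real analytic on $\mathbb V$ and monotone on $\mathcal K$, and $\mathrm{SOL}\ne\emptyset$.

This covers the KKT system of every convex analytic program with inequality, second-order cone or semidefinite constraints that has a KKT point. Free variables can be written as differences of nonnegative ones.

A standard approach to (1.1) is to minimize a merit function $\psi(x,F(x))$, such as the implicit Lagrangian [9] or the Fischer–Burmeister merit function [14]. Sun, Zhang, Yu and Lin [21] proposed
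$$\psi(x,y)=\tfrac12\|x\circ y\|^2+\tfrac12\|x_-\|^2+\tfrac12\|y_-\|^2 \tag{1.2}$$
and studied its error bounds, on which convergence rates depend. Their global bound requires strong monotonicity. Their local bound requires BD-regularity of $(x\circ y)^2+(x_-)^2+(y_-)^2$ composed with the data. This fails for smooth data, since the derivative vanishes at every solution. In fact, no locally Lipschitz choice of $\psi$ gives an error bound with a dimension-free exponent under (A); see Example 3.2.

Degenerate problems have been approached in several ways. For linear conic systems, Sturm [19] and Lourenço [11] proved Hölder error bounds, whose exponents can be exponentially small. For nonlinear semidefinite programs, Bao et al. [1] obtained quadratic convergence under a second order sufficient condition and the strict Robinson constraint qualification. Kolmogorov, Naldi and Zapata [8] reduced a degenerate linear matrix inequality to polynomial equations with an isolated, but possibly singular, real solution.

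Singularities can also be removed, at a cost that depends on their order. Deflation [10] applies to isolated complex zeros and roughly doubles the number of variables at each stage. Power series endgames [13] and reparametrizations of the central path [2, 12] work with the ramification index of a path, which can be exponential in the dimension.

In this paper, we construct a merit function $\Theta(x,\omega)$ with $n^2+2n$ auxiliary variables $\omega$. Under (A), and for large enough values of two parameters, it has a zero near which
$$\operatorname{dist}(x,\mathrm{SOL})\le\operatorname{dist}\big((x,\omega),\Theta^{-1}(0)\big)\le c\sqrt{\Theta(x,\omega)}.$$
One explicit choice of the parameters works for all polynomial mappings of a given degree and dimension that satisfy (A). This gives a locally quadratically convergent method whose iterations have polynomial size in the dense data, however degenerate the problem is. We know of no earlier result of this kind for nonlinear $F$, even on the nonnegative orthant. The constant and the neighborhood depend on the problem, and we do not estimate them.

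The variables $\omega$ describe a rescaling of the problem around a solution. We show that monotonicity leaves the rescaled limit problem with no unbounded group of symmetries. This forces the equations for the rescaling to be nondegenerate. Three earlier ideas motivate the argument: the orders of the eigenvalues along central paths [18, 19], Schulz's quasi-homogeneous principal part of a convex function [16], and Kempf's canonical weighted flags [7].

Section 2 collects background material, and Section 3 defines $\Theta$. Section 4 proves the error bound. Section 5 gives the algorithm and two limits on possible improvements. Throughout, $x_-$ is the projection of $x$ onto $-\mathcal K$, and $c$ is a positive constant that may change from line to line. All limits in $\mu$ are taken as $\mu\downarrow0$. The symbol $\asymp$ means comparable, in the relevant order, up to constant factors.

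## 2 Preliminaries

We use the inner product $\langle x,y\rangle=\operatorname{Tr}(x\circ y)$ and write $x\preceq y$ for $y-x\in\mathcal K$. Put $L(x)y=x\circ y$ and $P(x)=2L(x)^2-L(x^2)$. The following facts are standard [5].

**(J1)** If $x=\sum\lambda_ic_i$ is a spectral decomposition, then $L(x)$ and $P(x)$ act on the Peirce space $\mathbb V_{ij}$ as $(\lambda_i+\lambda_j)/2$ and $\lambda_i\lambda_j$. The Peirce projections depend continuously on the Jordan frame.

**(J2)** The set $\mathfrak g$ of linear maps $\theta$ with $\exp(t\theta)\mathcal K=\mathcal K$ for all real $t$ is a Lie algebra containing every $L(x)$. If $\theta\in\mathfrak g$, $G=\exp\theta$ and $x\in\operatorname{int}\mathcal K$, then $(Gx)^{-1}=G^{-T}x^{-1}$ and $P(Gx)=GP(x)G^T$.

**(J3)** On $\operatorname{int}\mathcal K$, the map $x\mapsto x^{-1}$ is the gradient of the strictly concave function $\log\det$. The operator $P(x)^{-1/2}$ maps $\mathcal K$ onto itself and $x$ to $e$. Consequently, $v\preceq\langle v,x^{-1}\rangle x$ for $v\in\mathcal K$, and
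$$\|P(x)^{-1/2}v\|\le1\ \Longrightarrow\ -x\preceq v\preceq x\ \Longrightarrow\ \|P(x)^{-1/2}v\|\le\sqrt r.$$

Let $\mathbb S$ be the space of self-adjoint operators on $\mathbb V$. For a self-adjoint $N$, put $\mu^N=\exp(N\log\mu)$. We write $[N=s]$, $[N\le s]$ and so on for the corresponding sums of eigenspaces. For a linear map $C$ and self-adjoint $M$ and $N$,
$$\mu^{-M}C\mu^N\text{ is bounded}\iff C[N\le s]\subseteq[M\le s]\text{ for all }s. \tag{2.1}$$
In that case it converges. On $[N=s]$, the limit is $C$ followed by the projection onto $[M=s]$.

In orthonormal coordinates in which $N=\operatorname{diag}(\nu_i)$, the *weight* of a monomial $u^\alpha$ is $\sum\alpha_i\nu_i$. If $N\succeq0$, a bounded interval contains only finitely many weights.

**Lemma 2.1.** *Let $\varphi$ be real analytic on a Euclidean space, let $N\succeq0$ and let $w\in\mathbb R$. The following statements are equivalent:*

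(i) *$\mu^{-w}\varphi(\mu^Nu)$ is bounded for each $u$ in some nonempty open set;*

(ii) *the Taylor series of $\varphi$ at $0$ has no monomial of weight less than $w$.*

*In that case, $\mu^{-w}\varphi(\mu^Nu)$ converges locally uniformly, with all derivatives, to an analytic function. The Taylor series of the limit consists of the terms of weight $w$.*

*Proof.* Taylor's formula in the variables of positive weight gives a finite expansion
$$\varphi(\mu^Nu)=\sum_{s\le w}\mu^s\varphi_s(u)+o(\mu^w),$$
locally uniformly with all derivatives. Each $\varphi_s$ is analytic on the whole space, and its Taylor series consists of the terms of weight $s$. By the identity theorem, both statements say that $\varphi_s\equiv0$ for $s<w$. □

For a differentiable map $E$, the Levenberg–Marquardt iteration is
$$z^{k+1}=z^k-\big(E'(z^k)^TE'(z^k)+\|E(z^k)\|^2I\big)^{-1}E'(z^k)^TE(z^k), \tag{2.2}$$
with $z^{k+1}=z^k$ if $E(z^k)=0$.

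**Theorem 2.2** (Yamashita and Fukushima [22])**.** *Let $E(z^*)=0$. Suppose that, near $z^*$, the derivative $E'$ is Lipschitz and $\operatorname{dist}(z,E^{-1}(0))\le c\|E(z)\|$. There is a constant $C$ such that, for $z^0$ close enough to $z^*$, the iterates stay in a prescribed neighborhood of $z^*$, and $\varepsilon_k=\operatorname{dist}(z^k,E^{-1}(0))$ satisfies*
$$\|z^{k+1}-z^k\|\le C\varepsilon_k,\qquad \varepsilon_{k+1}\le C\varepsilon_k^2.$$

## 3 Lifted Merit Function for SCCP

We start from a variant of (1.2),
$$\hat\psi(x,y):=\tfrac12\|x\circ y\|^2+\tfrac12\|(x+y)_-\|^2,$$
which rests on a characterization of complementarity in [6]. We apply it to the two pairs $(x,h)$ and $(F(x),e-h)$, where $h\in\mathbb V$ is a new variable. A third term ties $h$ to the derivatives of $F$.

Fix an integer $d\ge1$ and a number $\kappa>0$. Let $\mathbb D$ be the space of quadruples $(A,Q,f,\beta)$ in which

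- $A$ and $Q$ are linear operators on $\mathbb V$;
- $f:\mathbb V\to\mathbb V$ is a polynomial map of degree at most $d$;
- $\beta:\mathbb V\times\mathbb V\to\mathbb R$ is a polynomial of degree at most $d+1$.

For operators we use the Frobenius inner product. For polynomials we use the orthogonally invariant inner product in which the monomials $u^\alpha$ are orthogonal and have squared norm $\alpha!$.

Let $F_x(u)$ be the Taylor polynomial of degree $d$ of $u\mapsto F(x+u)$, and define
$$J(x):=\big(I,\ I,\ F_x(u),\ \langle F_x(u)-F_x(v),u-v\rangle\big)\in\mathbb D.$$
The last entry is the Taylor polynomial of degree $d+1$ of $b(x+u,x+v)$, where
$$b(p,q):=\langle F(p)-F(q),p-q\rangle.$$

A triple $D=(\theta,\Gamma,\Lambda)$ of linear operators on $\mathbb V$ acts on $\mathbb D$ by
$$\rho(D)(A,Q,f,\beta):=\big(A\Gamma-\theta A,\ -Q\Gamma^T-\Lambda Q,\ f'(u)\Gamma u-\Lambda f(u),\ \beta'(u,v)(\Gamma u,\Gamma v)\big).$$
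With commutators of triples taken entrywise, direct computation gives
$$[\rho(D_1),\rho(D_2)]=-\rho([D_1,D_2]). \tag{3.1}$$
For $\omega=(h,N,M)\in\mathbb V\times\mathbb S\times\mathbb S$, put $H=L(h)$ and
$$\mathcal S_\omega(A,Q,f,\beta):=\rho(H,N,M)(A,Q,f,\beta)+(0,Q,0,-\beta).$$
This operator is affine in $\omega$ and generates the rescaling
$$\mu^{\mathcal S_\omega}(A,Q,f,\beta)=\big(\mu^{-H}A\mu^N,\ \mu^{-M}Q\mu^{I-N},\ \mu^{-M}f(\mu^Nu),\ \mu^{-1}\beta(\mu^Nu,\mu^Nv)\big). \tag{3.2}$$
In orthonormal eigenbases of $H$, $N$ and $M$, it is diagonal on matrix units and monomials. Hence it is self-adjoint. We also call its eigenvalues weights.

Let $\sigma(t):=t\max\{0,1-\kappa t\}^2$, which vanishes exactly for $t=0$ and for $t\ge1/\kappa$. For $z=(x,\omega)$, the new merit function is
$$\Theta(z):=\hat\psi(x,h)+\hat\psi(F(x),e-h)+\tfrac12\|\sigma(\mathcal S_\omega)J(x)\|^2. \tag{3.3}$$
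We also use the residual
$$E(z):=\big(h\circ x,\ (e-h)\circ F(x),\ \sigma(\mathcal S_\omega)J(x)\big).$$

**Theorem 3.1.** *Let $F$ be analytic. Then $E$ and $\Theta$ are continuously differentiable, and $\Theta(x,\omega)=0$ implies $x\in\mathrm{SOL}$.*

*Proof.* The Löwner operator of a $C^1$ function is $C^1$ [20]. This applies to $\sigma$ and to $t\mapsto\min\{0,t\}^2$, and gives the first assertion.

Suppose that $\hat\psi(x,h)=0$, and write $h=\sum a_ic_i$. By (J1), the Peirce component $x_{ij}$ vanishes unless $a_i+a_j=0$. If some $a_i<0$, then $\langle x+h,c_i\rangle=a_i<0$, contradicting $x+h\in\mathcal K$. Thus $h\in\mathcal K$. With $p=\sum_{a_i=0}c_i$, we get $x=P(p)(x+h)\in\mathcal K$.

In the same way, $\hat\psi(F(x),e-h)=0$ gives $F(x)\in\mathcal K$. Finally,
$$\langle x,F(x)\rangle=\langle x,h\circ F(x)\rangle=\langle h\circ x,F(x)\rangle=0.\qquad\square$$

A familiar chain of constraints shows why we leave the class of functions $\psi(x,F(x))$.

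**Example 3.2.** Let $n=2m$, $\mathcal K=\mathbb R^n_+$ and $d\ge2$. Put $g_i(p)=p_i^d-p_{i+1}$ for $1\le i\le m$, with $p_{m+1}=0$, and
$$F(p,q)=\big(g'(p)^Tq,\,-g(p)\big).$$
This KKT map has degree $d$ and satisfies (A), and every solution has $p=0$. For $0<t<1$, take $x=(p,0)$ with $p=(t,t^d,\dots,t^{d^{m-1}})$. Then $\operatorname{dist}(x,\mathrm{SOL})\ge t$, while $\|F(x)\|=t^{d^m}$. Since $(x,0)$ is a complementary pair, every locally Lipschitz merit function satisfies $\psi(x,F(x))=O(t^{d^m})$.

## 4 Results Related to Scaling, Symmetries, and Error Bounds

Assumption (A) holds throughout this section. We construct $x^*$, $h$, $N$ and $M$ in turn, and then linearize $E$.

The operator $F+N_{\mathcal K}+\partial(-\mu\log\det)$, where $N_{\mathcal K}$ is the normal cone, is maximal monotone. By Minty's theorem [15, Chapter 12], for each $\mu>0$ there is a unique $x(\mu)\in\operatorname{int}\mathcal K$ with
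$$F(x(\mu))=\mu\big(x(\mu)^{-1}-x(\mu)\big). \tag{4.1}$$
Put $y(\mu):=\mu x(\mu)^{-1}=F(x(\mu))+\mu x(\mu)$. For $\bar x\in\mathrm{SOL}$, monotonicity gives
$$0\le\langle F(x(\mu)),x(\mu)-\bar x\rangle\le\mu\big(r-\|x(\mu)\|^2+\|x(\mu)\|\|\bar x\|\big).$$
So $x(\mu)$ and $y(\mu)$ are bounded for $\mu\le1$. It follows that both are $\succeq c\mu e$.

The graph of the path over $(0,1]$ is bounded and semianalytic. Therefore $x(\mu)$, $y(\mu)$ and their ordered eigenvalues have convergent Puiseux expansions at $0$ [4]. Write
$$x(\mu)=\sum_{s\ge0}\mu^sx_s,\qquad x^*:=x(0)=x_0,\qquad y^*:=y(0)=F(x^*).$$
For $0\le\nu,\nu'\le\mu\le1$, monotonicity gives $\langle x(\nu)-x(\nu'),y(\nu)-y(\nu')\rangle\ge-c\mu$. Expanding the product, we obtain
$$0\le\langle x(\nu),y(\nu')\rangle\le c\mu. \tag{4.2}$$

**Lemma 4.1.** *There is $h$ with $0\preceq h\preceq e$ such that, for $H=L(h)$, the point $\mu^{-H}x(\mu)$ converges to some $\tilde x\in\operatorname{int}\mathcal K$. Moreover, $x_s\in[H\le s]$ for all $s$, and*
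$$Hx^*=0,\quad Hy^*=y^*,\quad x^*+h\in\operatorname{int}\mathcal K,\quad y^*+e-h\in\operatorname{int}\mathcal K. \tag{4.3}$$

*Proof.* By (4.2) and (J3), we have $x(\nu)\preceq cx(\mu)$ and $y(\nu)\preceq cy(\mu)$ for $\nu\le\mu$. Only finitely many exponents $s$ are less than $1$. Inverting a Vandermonde matrix expresses each corresponding term $\mu^sx_s$ as a fixed linear combination of finitely many points $x(2^{-j}\mu)$, up to an error $O(\mu)$. Since $x(\mu)\succeq c\mu e$,
$$-cx(\mu)\preceq\mu^sx_s\preceq cx(\mu)\qquad(s<1).$$

The eigenvalues of $x(\mu)$ have orders $\mu^{a_i}$ with $a_i\in[0,1]$. By (J1) and (J3), the $(i,j)$ Peirce component of $x_s$ in a frame of $x(\mu)$ is $O(\mu^{(a_i+a_j)/2-s})$. Take a sequence of values of $\mu$ along which these frames converge to a frame $\{c_i\}$, and set $h=\sum a_ic_i$. In the limit, $x_s\in[H\le s]$ for $s<1$. For $s\ge1$ this inclusion is trivial. Hence $\mu^{-H}x(\mu)$ converges.

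The points $y(\mu)$ have the same frames, with eigenvalue orders $\mu^{1-a_i}$. The same argument shows that $\mu^{H-I}y(\mu)=(\mu^{-H}x(\mu))^{-1}$ converges. So $\tilde x$ is an interior point.

Finally, $x^*=\lim\mu^H(\mu^{-H}x(\mu))$ is the projection of $\tilde x$ onto $[H=0]$. Thus $Hx^*=0$ and $x^*\succeq c\sum_{a_i=0}c_i$, which makes $x^*+h$ an interior point. The statements about $y^*$ follow in the same way. □

We next choose the scaling of the argument of $F$. Call $N\in\mathbb S$ *admissible* if $0\preceq N\preceq I$ and

(a) $\mu^{-H}\mu^N$ is bounded;

(b) $x_s\in[N\le s]$ for every $s>0$;

(c) the Taylor series of $b(x^*+u,x^*+v)$ has no monomial of weight less than $1$ with respect to $N\oplus N$.

**Lemma 4.2.** *There is an admissible operator of least trace.*

*Proof.* Each condition says that certain fixed vectors have no component in the negative eigenspaces of self-adjoint operators that depend continuously on $N$. Such conditions are closed, so the admissible set is compact. It remains to show that it is nonempty.

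Define $N$ by $[N\le w]=\operatorname{span}\{x_s:0<s\le w\}$ for $w<1$, and $[N\le1]=\mathbb V$. Then (b) holds, and (a) follows from Lemma 4.1 and (2.1). Let $\Pi_s$ be the projection onto $[N=s]$.

Consider the curves $p(\mu)=x(t\mu)$ with $0<t\le1$, and $p(\mu)=x^*+\mu k$ with $k\in\mathcal K$. They lie in $\mathcal K$. By (4.2), any two of them satisfy $\langle F(p),p'\rangle=O(\mu)$. The limits of $\mu^{-N}(p(\mu)-x^*)$ are
$$\sum_{0<s\le1}t^s\Pi_sx_s\qquad\text{and}\qquad\Pi_1k.$$
These limits include $0$. They span $\mathbb V$, because $\Pi_sx_s$ spans $[N=s]$ for $0<s<1$. So we can choose curves $p_0,\dots,p_n$ such that the points $u_i^\mu=\mu^{-N}(p_i(\mu)-x^*)$ converge to the vertices of an $n$-simplex.

Put $G_\mu(u)=\mu^{N-I}F(x^*+\mu^Nu)$. Then
$$\langle G_\mu(u_i^\mu),u_j^\mu-u_l^\mu\rangle=\mu^{-1}\langle F(p_i),p_j-p_l\rangle=O(1),$$
so each $G_\mu(u_i^\mu)$ is bounded. Let $u$ be interior to the limiting simplex. For small $\mu$, the point $x^*+\mu^Nu$ lies in $\mathcal K$, and monotonicity gives
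$$\langle G_\mu(u),u_i^\mu-u\rangle\le\langle G_\mu(u_i^\mu),u_i^\mu-u\rangle\le c.$$
The convex hull of the vectors $u_i^\mu-u$ contains a fixed ball about $0$. Hence $G_\mu(u)$ is bounded. Therefore
$$\mu^{-1}b(x^*+\mu^Nu,x^*+\mu^Nv)=\langle G_\mu(u)-G_\mu(v),u-v\rangle$$
is bounded for each $(u,v)$ in an open set. Lemma 2.1 gives (c). □

From now on, $N$ is admissible and has least trace. By (a)–(c), the following limits exist:
$$A_\mu:=\mu^{-H}\mu^N\to A,\qquad u_\mu:=\mu^{-N}(x(\mu)-x^*)\to\tilde u,$$
$$\beta_\mu(u,v):=\mu^{-1}b(x^*+\mu^Nu,x^*+\mu^Nv)\to\beta(u,v).$$
They satisfy $AN=HA$ and $\beta(\mu^Nu,\mu^Nv)=\mu\beta(u,v)$. Put
$$\xi(u):=x^*+Au,\qquad U:=\{u:\xi(u)\in\operatorname{int}\mathcal K\}.$$
Then $\xi(\tilde u)=\tilde x$, so $\tilde u\in U$. Since $x^*+\mu^Nu=\mu^H(x^*+A_\mu u)$, monotonicity on $\mathcal K$ gives $\beta\ge0$ on $U\times U$.

Let $W$ be the skew-symmetric part of $F'(x^*)$, and set
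$$g_\mu(u):=\mu^{N-I}\big(F(x^*+\mu^Nu)-y^*-W\mu^Nu\big).$$
Then $\beta_\mu(u,v)=\langle g_\mu(u)-g_\mu(v),u-v\rangle$. Also $g_\mu(0)=0$, and $g_\mu'(0)$ is symmetric. Consequently,
$$g_\mu'(0)=\tfrac12\nabla^2_{uu}\beta_\mu(0,0),\qquad g_\mu(u)=-\nabla_v\beta_\mu(u,0)-g_\mu'(0)u.$$
By Lemma 2.1, $g_\mu$ converges with all derivatives to an analytic map $g$, and
$$\beta(u,v)=\langle g(u)-g(v),u-v\rangle. \tag{4.4}$$

**Lemma 4.3.** *If $u\in U$, $a\ne0$ and $Aa=0$, then $\beta(u+a,u)>0$. Moreover, $[N=1]=[H=1]$.*

*Proof.* Suppose that $\beta(u+a,u)=0$. Note that $U+\mathbb Ra=U$. The function $t\mapsto\langle g(u+ta),a\rangle$ is analytic and nondecreasing, and it has equal values at $0$ and $1$. So it is constant.

Thus $\beta(\cdot,u+ta)$ attains its minimum over $U$, namely $0$, at $u$. Its gradient vanishes there, which gives
$$g(u+ta)=g(u)-tp,\qquad p:=g'(u)^Ta,\qquad\langle p,a\rangle=0.$$
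For $v\in U$, the function $t\mapsto\beta(v,u+ta)$ is therefore affine. Being nonnegative on $\mathbb R$, it is constant. The vanishing of its slope reads
$$\langle g(v)-g(u),a\rangle=\langle p,v-u\rangle\qquad(v\in U).$$
It follows that $\beta(v+a,v)=0$ for every $v\in U$, so every point of $U$ can play the role of $u$. By analyticity and symmetry, $\beta$ is invariant under translation of either argument along $\mathbb Ra$.

The vectors in $\ker A$ with this invariance form a subspace. It is preserved by every $\mu^N$, so we may take $a$ to be a unit eigenvector, $Na=wa$. Since $Aa=0$, we have $a\in[H<w]$. In particular, $w>0$.

We claim that $N-\varepsilon aa^T$ is admissible for small $\varepsilon>0$. Condition (a) holds because $a\in[H<w]$, and (b) is clear. For (c), use an eigenbasis of $N$ containing $a$. No monomial of $\beta$ involves the $a$-coordinate of $u$ or $v$. Hence a monomial of $b(x^*+u,x^*+v)$ that involves one of them has weight $s\ge1+\delta$, for a fixed $\delta>0$. Its new weight is at least $s(1-\varepsilon/w)$, which is at least $1$ for small $\varepsilon$. The claim follows and contradicts the minimality of the trace.

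For the last assertion, let $a\in[N=1]$. Since $b(q+\mu a,q)=O(\mu^2)$ for bounded $q$, we have $\beta(\tilde u+a,\tilde u)=0$. So $A$ maps $[N=1]$ injectively into $[H=1]$. On the other hand, (a) gives $[N<1]\subseteq[H<1]$, hence $[H=1]\subseteq[N=1]$. Comparing dimensions proves equality. □

It remains to scale the values of $F$. Let $\mathcal N=N\oplus(I-N)$ and $C(u,p)=Wu+p$. Define $M\in\mathbb S$ by $[M\le s]=C[\mathcal N\le s]$ for all $s$. By (2.1),
$$B_\mu:=\mu^{-M}W\mu^N\to B,\qquad Q_\mu:=\mu^{-M}\mu^{I-N}\to Q,$$
and $(u,p)\mapsto Bu+Qp$ is surjective. We have the identity
$$\mu^{-M}=Q_\mu\mu^{N-I}=Q_\mu A_\mu^T\mu^{H-I}. \tag{4.5}$$
Together with $Hy^*=y^*$, it gives
$$f_\mu(u):=\mu^{-M}F(x^*+\mu^Nu)\ \to\ f(u):=Bu+Q\big(A^Ty^*+g(u)\big). \tag{4.6}$$
In particular, the ranges of $f$ and $Q$ together span $\mathbb V$.

**Lemma 4.4.** *The point $\tilde u$ is the only solution in $U$ of*
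$$f(u)=QA^T\big(\xi(u)^{-1}-x^*\big). \tag{4.7}$$

*Proof.* Multiply (4.1) by $\mu^{-M}$ and use (4.5). This gives
$$f_\mu(u_\mu)=Q_\mu A_\mu^T\big((\mu^{-H}x(\mu))^{-1}-\mu^Hx(\mu)\big).$$
Passing to the limit shows that $\tilde u$ is a solution.

Next, $B_\mu a+Q_\mu p=0$ implies $\langle a,p\rangle=0$, because $W$ is skew-symmetric. Since the limit map is surjective, the kernels of $(B_\mu,Q_\mu)$ converge to that of $(B,Q)$. So $Ba+Qp=0$ also implies $\langle a,p\rangle=0$.

Subtract the equations (4.7) for two solutions $u,v\in U$ and apply this observation. By (4.4) and (4.6),
$$0\le\beta(u,v)=\langle\xi(u)^{-1}-\xi(v)^{-1},\xi(u)-\xi(v)\rangle.$$
By (J3), this forces $A(u-v)=0$ and $\beta(u,v)=0$. Lemma 4.3 gives $u=v$. □

The next lemma excludes the symmetries that would make $E'$ degenerate.

**Lemma 4.5.** *Let $\tau\in\mathbb V$, and let $\theta\in\mathfrak g$, $\Gamma$ and $\Lambda$ be linear operators. Assume that $\theta$ and $\Gamma$ have real spectra, and put $X(u)=\tau+\Gamma u$. Suppose that*
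$$\theta^Tx^*=0,\qquad A\tau=\theta x^*, \tag{4.8}$$
*and that, for all $u$ and $v$,*
$$A\Gamma=\theta A,\quad\Lambda Q=-Q\Gamma^T,\quad f'(u)X(u)=\Lambda f(u),\quad\beta'(u,v)(X(u),X(v))=0. \tag{4.9}$$
*Then $\tau$, $\theta$, $\Gamma$ and $\Lambda$ are all zero.*

*Proof.* Let $\phi_t$ be the flow of $X$, and let $G_t=\exp(t\theta)$. Integrating the hypotheses gives
$$\xi(\phi_tu)=G_t\xi(u),\qquad f(\phi_tu)=\exp(t\Lambda)f(u),\qquad\beta(\phi_tu,\phi_tv)=\beta(u,v),$$
$$\exp(t\Lambda)QA^T=QA^TG_t^{-T},\qquad G_t^{-T}x^*=x^*.$$
By (J2), the point $\phi_t\tilde u$ lies in $U$ and solves (4.7). Hence $\phi_t\tilde u=\tilde u$ and $G_t\tilde x=\tilde x$.

So $G_t$ preserves the convex body $\{v:-\tilde x\preceq v\preceq\tilde x\}$ and is bounded for $t\in\mathbb R$. A bounded one-parameter group whose generator has real spectrum is trivial. Thus $\theta=0$.

Now $q(a)=\|Aa\|+\beta(\tilde u+a,\tilde u)$ is invariant under $\exp(t\Gamma)$. It vanishes at $0$ and, by Lemma 4.3, has a positive minimum on a small sphere about $0$. An orbit that starts close enough to $0$ cannot reach this sphere. So $\exp(t\Gamma)$ is bounded, and $\Gamma=0$. Then $\tau=X(\tilde u)=0$. Finally, $\Lambda$ annihilates the ranges of $Q$ and $f$, so $\Lambda=0$. □

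We can now prove the main result. Put $\omega^*=(h,N,M)$ and $z^*=(x^*,\omega^*)$.

**Theorem 4.6.** *Suppose that (A) holds. There are a subspace $T\subseteq\mathbb V$ and numbers $d_0,\kappa_0$ with the following property. If $d\ge d_0$ and $\kappa\ge\kappa_0$, then on some neighborhood of $z^*$:*

(i) *$E$ is analytic and $\Theta=\frac12\|E\|^2$;*

(ii) *the zero set of $\Theta$ coincides with $\mathcal Z:=(x^*+T)\times\{\omega^*\}$;*

(iii) *$\operatorname{dist}(x,\mathrm{SOL})\le\operatorname{dist}(z,\mathcal Z)\le c\sqrt{\Theta(z)}$.*

*If, in addition, the solution of (1.1) is unique, then $\nabla^2\Theta(z^*)$ is positive definite.*

*Proof.* Write $\mathcal S=\mathcal S_{\omega^*}$. Choose $\kappa_0$ so that, for every $d$, the operator $\mathcal S$ has no eigenvalue in $(0,1/\kappa_0]$. This is possible because $N\succeq0$. Then $\sigma$ is analytic near the spectrum of $\mathcal S$. Together with (4.3), this proves (i). Define
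$$T:=\{a\in\ker N:(I-H)F'(x^*)a=0\}.$$

*Step 1: $E$ vanishes on $\mathcal Z$.* Let $a\in T$. Condition (a) gives $Ha=0$, so $H(x^*+a)=0$.

Put $R=F(x^*+a)-y^*-F'(x^*)a$. The vector $\mu^{N-I}R=g_\mu(a)-g_\mu'(0)a$ is bounded, so $R\in[N=1]=[H=1]$. Therefore $(I-H)F(x^*+a)=0$.

By (3.2), $\mu^{\mathcal S}J(x^*+a)$ consists of $A_\mu$, $Q_\mu$ and the Taylor polynomials of $f_\mu$ at $a$ and of $\beta_\mu$ at $(a,a)$. These converge. So $J(x^*+a)$ has no component of negative weight, and $\sigma(\mathcal S)J(x^*+a)=0$.

Write $J=J(x^*)$. The case $a=0$ shows that its component $J_0$ of weight $0$ is the truncation of $(A,Q,f,\beta)$.

*Step 2: the linearized equations.* Let $(\dot x,\dot h,\dot N,\dot M)\in\ker E'(z^*)$. Put $Y=(H,N,M)$ and decompose
$$(L(\dot h),\dot N,\dot M)=\sum_s\dot Y_s,\qquad[Y,\dot Y_s]=s\dot Y_s.$$
Then $\dot Y_s^T=\dot Y_{-s}$. The first entry of each $\dot Y_s$ lies in $\mathfrak g$, since $\mathfrak g$ is invariant under commutation with $H$. Set $D_s=-\dot Y_s/s$ for $s\ne0$, and $D=\sum_{s\ne0}D_s$. The variation of $Y$ is then $[D,Y]+\dot Y_0$.

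Let $\theta_D$ and $\theta_0$ be the first entries of $D$ and $\dot Y_0$. Linearizing $Hx=0$ gives
$$H(\dot x-\theta_Dx^*)+\theta_0x^*=0.$$
The two terms lie in the range and the kernel of $H$, respectively. Hence
$$\theta_0x^*=0,\qquad\dot x-\theta_Dx^*\in\ker H. \tag{4.10}$$

By (3.1), the variation of $\mathcal S$ is $[\mathcal S,\rho(D)]+\rho(\dot Y_0)$, and $\rho(\dot Y_0)$ commutes with $\mathcal S$. By the divided difference formula [3, Section V.3], the variation of $\sigma(\mathcal S)$ is
$$[\sigma(\mathcal S),\rho(D)]+\rho(\dot Y_0)\sigma'(\mathcal S).$$
We have $\sigma(\mathcal S)J=0$ and $\sigma'(\mathcal S)J=J_0$. So the third block of the linearized equations is
$$\sigma(\mathcal S)\big(J'(x^*)\dot x+\rho(D)J\big)+\rho(\dot Y_0)J_0=0.$$
The first term has only negative weights, and the second has weight $0$. Since $\sigma(t)\ne0$ for $t<0$,
$$\rho(\dot Y_0)J_0=0,\qquad J'(x^*)\dot x+\rho(D)J\text{ has no component of negative weight}. \tag{4.11}$$

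The operators $\rho(\cdot)$ preserve homogeneous degree. Thus (4.11) is the truncation of a list of linear conditions on $(\dot x,\dot h,\dot N,\dot M)$ that depends on neither $d$ nor $\kappa$. The solution spaces decrease with $d$, so they stabilize from some $d_0$ on. For $d\ge d_0$, we may therefore read (4.11) as a statement about full Taylor series. The resulting identities for $f$ and $\beta$ hold everywhere by analyticity.

*Step 3: the kernel.* By (4.10) and (4.11), Lemma 4.5 applies to the self-adjoint triple $\dot Y_0$ with $\tau=0$. So $\dot Y_0=0$.

Let $\dot x_s$ be the component of $\dot x$ in $[N=s]$. Suppose that $(\dot x_s,D_s)\ne0$ for some $s>0$, and take the largest such $s$. Write $\tau=\dot x_s$ and $D_s=(\theta,\Gamma,\Lambda)$. These three operators raise the eigenvalues of $H$, $N$ and $M$, respectively, by $s$. Hence they are nilpotent.

Both $\rho(D_t)$ and differentiation along $\dot x_t$ lower weights by $t$, while $J$ has only nonnegative weights. So the component of weight $-s$ in the second condition of (4.11) involves only $J_0$, $\tau$ and $D_s$. Its vanishing is exactly (4.9).

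Since $\dot x\in[N\le s]$, its component in $[H=s]$ is $A\tau$. The component of $\theta_Dx^*$ in that space is $\theta x^*$. Thus (4.10) gives $A\tau=\theta x^*$. Also $\theta^Tx^*\in[H=-s]=\{0\}$. So (4.8) holds, and Lemma 4.5 contradicts the choice of $s$.

It follows that $\dot x\in\ker N$ and that $\dot Y_s=0$ for $s\ge0$. By transposition, all $\dot Y_s$ vanish, so $(\dot h,\dot N,\dot M)=0$. The second block of the linearized equations now gives $\dot x\in T$. We have shown that
$$\ker E'(z^*)\subseteq T\times\{0\}.$$

*Step 4: the error bound.* For $z$ near $z^*$, let $\bar z$ be its projection onto $\mathcal Z$. By Step 1 and the continuity of $E'$,
$$E(z)=E'(z^*)(z-\bar z)+o(\|z-\bar z\|)\qquad\text{as }z\to z^*.$$
By Step 3, $E'(z^*)$ is injective on the orthogonal complement of $T\times\{0\}$. Hence $\|z-\bar z\|\le c\|E(z)\|$ near $z^*$. This proves (ii) and, with Theorem 3.1, also (iii).

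If the solution is unique, then (ii) forces $T=\{0\}$. So $\nabla^2\Theta(z^*)=E'(z^*)^TE'(z^*)$ is positive definite. □

For polynomial mappings, the parameters can be fixed in advance.

**Theorem 4.7.** *Suppose that (A) holds and that $F$ is a polynomial mapping of degree at most $d$, where $d\ge1$. Then the conclusions of Theorem 4.6 hold with this $d$ and with*
$$\kappa=(2d+2)^{3n+1}.$$

*Proof.* No truncation occurs in Step 2. It suffices to show that $\mathcal S$ has no eigenvalue in $(0,1/\kappa]$.

Fix a Jordan frame of $h$ and eigenbases of $N$ and $M$. Collect the eigenvalues of $h$, $N$ and $M$ in a vector $w\in\mathbb R^{r+2n}$. By (3.2) and (J1), the weight of each basis element of $\mathbb D$ is $\ell(w)/2$ for an affine form $\ell$ with integer coefficients. The linear part of $\ell$ has $1$-norm at most $2d+2$.

Consider the system consisting of the equations $\ell=0$ that hold at $w$, together with the equations $w_i=0$ for the zero eigenvalues of $h$. A solution of the associated homogeneous system defines a diagonal triple $D=(\theta,\Gamma,\Lambda)$ with $\theta\in\mathfrak g$, $\theta x^*=0$ and $\rho(D)J_0=0$. By Lemma 4.5, it is zero. So the system has full column rank.

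By Cramer's rule and Hadamard's inequality, $\Delta w$ is an integer vector for some integer $1\le\Delta\le(2d+2)^{3n}$. Every positive weight is therefore at least $1/(2\Delta)>1/\kappa$. □

## 5 A Quadratically Convergent Method

We first show that $z^*$ can be approximated from the path (4.1). For $0<\mu<1$, put
$$\mathcal B_\mu:=\{a:\|P(x(\mu))^{-1/2}a\|\le\tfrac12,\ \ b(x(\mu)+a,x(\mu))\le\mu\}.$$
Let $\Sigma_\mu$ be the average of $aa^T$ over $\mathcal B_\mu$, and let
$$\Xi_\mu:=F'(x(\mu))\Sigma_\mu F'(x(\mu))^T+\mu^2\Sigma_\mu^{-1}.$$

**Lemma 5.1.** *Under (A),*
$$z(\mu):=\Big(x(\mu),\ \frac{\log x(\mu)}{\log\mu},\ \frac{\log\Sigma_\mu}{2\log\mu},\ \frac{\log\Xi_\mu}{2\log\mu}\Big)\to z^*.$$

*Proof.* By (J2), the function
$$q_\mu(a)=\|P(x(\mu))^{-1/2}\mu^Na\|+\beta_\mu(u_\mu+a,u_\mu)$$
converges locally uniformly, term by term, to $\|P(\tilde x)^{-1/2}Aa\|+\beta(\tilde u+a,\tilde u)$. So $\mu^{-N}\mathcal B_\mu$ contains a fixed ball about $0$ for small $\mu$.

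By Lemma 4.3, we have $q_\mu\ge c$ on a fixed small sphere. For $a\in\mu^{-N}\mathcal B_\mu$ and $0\le t\le1$, monotonicity gives $q_\mu(ta)\le tq_\mu(a)\le3t/2$. Hence these sets are also uniformly bounded, and $\Sigma_\mu\asymp\mu^{2N}$.

It follows that
$$\mu^{-M}\Xi_\mu\mu^{-M}\asymp f_\mu'(u_\mu)f_\mu'(u_\mu)^T+Q_\mu Q_\mu^T.$$
The right side has a positive definite limit, since $(B+Qg'(\tilde u),Q)$ is surjective. Thus $\Xi_\mu\asymp\mu^{2M}$. Lemma 4.1 and (J2) give $P(x(\mu))\asymp\mu^{2H}$.

The logarithm is operator monotone [3], and $\log P(x)=2L(\log x)$. Taking logarithms in the three comparisons and dividing by $2\log\mu$ proves the assertion. □

For polynomial $F$, let $(d_j,\kappa_j)$ be the constant pair given by Theorem 4.7. For general analytic $F$, let it be a sequence in which every pair of positive integers occurs infinitely often.

**Algorithm 5.2.**

**Step 0.** Set $j:=2$.

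**Step 1.** Form $E$ and $\Theta$ with $(d,\kappa)=(d_j,\kappa_j)$. Choose $z^0$ within distance $1/j$ of $z(1/j)$, and set $k:=0$.

**Step 2.** Compute $z^{k+1}$ by (2.2).

**Step 3.** If $\max\{\|z^{k+1}-z^k\|,\Theta(z^k)\}\le2^{-2^k}$, set $k\leftarrow k+1$ and go to Step 2. Otherwise, set $j\leftarrow j+1$ and go to Step 1.

**Theorem 5.3.** *Suppose that (A) holds.*

(i) *Let $d$ and $\kappa$ be as in Theorem 4.6 or Theorem 4.7. From any starting point close enough to $z^*$, the iteration (2.2) converges Q-quadratically to a point $(\bar x,\omega^*)$ with $\bar x\in\mathrm{SOL}$.*

(ii) *Algorithm 5.2 restarts only finitely often. Its final run satisfies $\|x^k-\bar x\|\le2^{1-2^k}$ for some $\bar x\in\mathrm{SOL}$.*

*Proof.* Theorems 4.6 and 4.7 verify the hypotheses of Theorem 2.2. If $C\varepsilon_0\le1/2$, the iterates converge to a zero $\bar z$ near $z^*$, and
$$\varepsilon_k\le\|z^k-\bar z\|\le2C\varepsilon_k.$$
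Together with $\varepsilon_{k+1}\le C\varepsilon_k^2$, this proves (i).

For (ii), fix a suitable pair $(d,\kappa)$ that is used infinitely often. Enlarge $C$ so that also $\Theta(z^k)\le C\varepsilon_k$. By Lemma 5.1, any sufficiently late run with this pair starts close enough to $z^*$ and has $C\varepsilon_0\le1/2$. Then $C\varepsilon_k\le2^{-2^k}$, so the run passes every test. Hence there are finitely many restarts.

In the final run, summing the bounds on the steps gives a limit $\bar z$ with $\|z^k-\bar z\|\le2^{1-2^k}$. The tests also give $\Theta(\bar z)=0$, and Theorem 3.1 applies. □

One iteration (2.2) uses the derivatives of $F$ up to order $d+1$ and the spectral decompositions of the three $n\times n$ matrices $L(h)$, $N$ and $M$. Its remaining arithmetic cost is polynomial in $\dim\mathbb D$, hence in $\binom{n+d}{d}$. For polynomial $F$, this is polynomial in the dense size of the data, and polynomial in $n$ for fixed degree.

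These statements concern exact arithmetic. We give no bound on the work before the final run, including the computation of starting points, and we report no numerical tests. We close with two limits on possible improvements.

**Remark 5.4.** Stationary points that are not solutions cannot be avoided. On $\mathbb R_+$, the monotone map $F_\varepsilon(x)=(x-1)^3-\varepsilon$, with $\varepsilon\ge0$, has the unique solution $1+\varepsilon^{1/3}$. Consider any merit function, lifted or not, that has a zero with positive definite Hessian at $\varepsilon=0$ and is $C^2$ nearby, jointly in its variables and $\varepsilon$. By the implicit function theorem, it has a local minimizer with $x=1+O(\varepsilon)$. For small $\varepsilon>0$, this is not the solution.

**Remark 5.5.** Analyticity cannot be replaced by $C^\infty$ smoothness, as a bisection adversary shows; compare [17]. Consider a deterministic method that learns all derivatives of $F$ at one point $x^k$ per step. Let $\delta_k=\exp(-k^2)$ and $I_0=[1,2]$. Put $F=-\delta_0$ to the left of $I_0$ and $F=\delta_0$ to its right.

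Divide $I_k$ into five equal parts. Let $I_{k+1}$ be the second or the fourth, whichever is farther from $x^k$. On the two components of $I_k\setminus I_{k+1}$, join $-\delta_k$ to $-\delta_{k+1}$ and $\delta_{k+1}$ to $\delta_k$ by rescaled copies of a fixed nondecreasing $C^\infty$ step function that is flat at its ends. This fixes the answer to the query at $x^k$.

The derivatives of order $m$ on $I_k\setminus I_{k+1}$ are $O(5^{mk}\delta_k)$. So $F$ is $C^\infty$ and monotone, and its only zero $\bar x$ is the common point of the intervals. This is the solution of (1.1) on $\mathbb R_+$, and $|x^k-\bar x|\ge5^{-k}/10$ for all $k$. The method does not converge superlinearly.
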